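# Robust Bounds for Average Strike Asian Options with Early Exercise

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning yields a robust upper bound for an average strike Asian option exercised on a fixed date. We ask what the option is worth when its holder chooses the date. The market has $N$ periods and a zero interest rate, and the only constraint on the stock concerns the sum of its squared log returns. When this sum is at most $q^2$, the optimal upper bound for the put is $S_0(e^q-1)\bigl(1-(4e^q+o(1))/\ln N\bigr)$ as $N\to\infty$. For the call, we enclose the optimal upper bound between two expressions of the same form that agree to first order in $q$. In the limit of large $N$ and small $q$, early exercise doubles the robust price. When the sum is at least $q^2$, the optimal lower bound for the call is asymptotic to $S_0c(q^2)/\ln N$, where $c$ solves an explicit renewal equation.

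## Introduction

An average strike Asian option compares a stock price $S_n$ with its running average $\bar S_n$. The call pays $(S_n-\bar S_n)^+$ and the put pays $(\bar S_n-S_n)^+$. In the European version, $n$ is the expiration date. In the American version, the holder selects $n$ while watching the market. The American version has been analyzed under geometric Brownian motion (Hansen and Jørgensen 2000; Peskir and Uys 2005), where volatility arrives at a constant rate and prices never jump.

DeMarzo, Kremer, and Mansour (2006, 2016) replace such assumptions by a cap on the quadratic variation of the path. Under a cap $q^2$, Xue, Du, and Xu (2023) use their $\eta$-momentum strategy to bound the European average strike call by
$$U^{AS}=S_0\bigl(e^{q\sqrt{(\ln 2)/2}}-1\bigr),$$
which is also their bound for an ordinary at-the-money call. For the ordinary call the bound survives early exercise, because the regret guarantee holds at every date. Their Asian hedge, however, tracks a reference strategy that delivers the average on one prescribed date. We therefore ask: *what is the right to choose that date worth?*

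**Averaging and Timing.** In period $n$, averaging closes a fraction $1/(n+1)$ of the gap between the strike and the price. The total time available for closing gaps is thus about $\ln N$. A cap on quadratic variation says nothing about when the price moves, so the price can creep in one direction, pull the strike along, and then jump back. This makes the option resemble a lookback, with a lag of order $1/\ln N$. Conversely, a price that is forced to move cannot keep the holder's reward below order $1/\ln N$.

**Contributions.** First, we introduce a moving-average trading strategy whose regret bound holds at all exercise dates simultaneously. For the put, and for every fixed $q$, its cost is optimal in both the limit and the coefficient of $1/\ln N$ (Corollary 4).

Second, we bound the optimal seller's price of the call from both sides. The two sides differ at fixed $q$ but agree to first order in $q$. They show that $U^{AS}$ cannot cover early exercise when $q\le 2/3$ and $N$ is large. They also show that the ratio of the American to the European price tends to $2$ as $N\to\infty$ and $q\to0$.

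Third, Xue, Du, and Xu leave lower bounds open. Under a floor on quadratic variation, we determine the optimal lower bound for the American call asymptotically in $N$, with the exact constant for every $q$ (Theorems 7 and 8). It has order $1/\ln N$, whereas the European lower bound is $O(1/N)$.

**Related Literature.** Regret methods give upper bounds for exotic options (Gofer and Mansour 2011a; Xue et al. 2022), fixed-strike lookbacks (Gofer and Mansour 2011b) and ordinary American puts (Du, Xue, and Liu 2019). They also give lower bounds for ordinary calls (Gofer and Mansour 2016). A separate literature bounds Asian or American options using quoted option prices (Bayraktar, Huang, and Zhou 2015; Hobson and Neuberger 2016; Cox and Källblad 2017). We know of no earlier bounds for American average strike options under a quadratic variation constraint.

Several of our tools have precedents. Using the ratio $\bar S_n/S_n$ as the state is standard in Asian option pricing, and our seller's hedge builds on the log contract (Neuberger 1994). The limit $e^q-1$ is a multiplicative counterpart of the maximal inequality of Dubins and Schwarz (1988). Extremal martingales that creep and then jump once are familiar from the theory of bounded square functions (Stolyarov et al. 2021). The closest antecedent of our lower bound is Osękowski's (2009) sharp weak-type inequality for the square function of a nonnegative submartingale. His constant $\pi/2$ is the reciprocal of our $\lim_{q\to0}c(q^2)/q$. Our problem requires log returns at arbitrary $q$, and a strike that adjusts gradually.

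## The Moving-Average Trading Strategy

The market consists of a bond of constant price and a stock with positive prices $S_0,\dots,S_N$. Trading is frictionless and short sales are allowed. Write
$$r_n=\ln\frac{S_n}{S_{n-1}},\qquad \bar S_n=\frac1{n+1}\sum_{i=0}^nS_i,\qquad H_n=\sum_{i=1}^n\frac1i .$$

We measure all values in shares. Let $X_n=\bar S_n/S_n$ and $Z_n=\bar S_{n-1}/S_n$. Then $X_0=1$ and
$$Z_n=X_{n-1}e^{-r_n},\qquad Z_n-X_n=\frac{X_n-1}{n}.\tag{1}$$
In particular, $X_n$ lies between $Z_n$ and $1$. The call pays $(1-X_n)^+$ shares and the put pays $(X_n-1)^+$ shares.

Suppose a self-financing portfolio holds $h_n\bar S_{n-1}$ in the bond during period $n$, and the rest in the stock. Its value $g_n$ in shares satisfies
$$g_n=g_{n-1}+h_n(Z_n-X_{n-1}).\tag{2}$$

Fix $q>0$. The optimal robust bounds are defined as follows.

- The *seller's price* is the infimum of $S_0g_0$ over portfolios that dominate the payoff at every date, on every path with $\sum r_n^2\le q^2$. We denote it by $\overline C_N$ for the call and $\overline P_N$ for the put.
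- The *buyer's price* $\underline C_N$ is the supremum of $S_0g_0$ over portfolios and non-anticipating exercise rules $\tau\le N$ with $g_\tau\le(1-X_\tau)^+$ on every path with $\sum r_n^2\ge q^2$. The buyer finances the call by shorting this portfolio.

Let $\psi(x)=x-1-\ln x$. This function is convex and nonnegative, and
$$\psi(xy)=\psi(x)+\psi(y)+(x-1)(y-1).\tag{3}$$

The strategy has two parameters. The first is a positive number $a\ne1$, with $a>1$ for the put and $a<1$ for the call. Set
$$J=a-1,\qquad \sigma=\operatorname{sgn}J,\qquad \lambda=\frac a{|J|},\qquad A=\max(a,1/a).$$
The second is $\delta\in[0,1/(2A)]$. Set
$$\gamma=\frac1{4a(1-A\delta)^3},\qquad \beta_n=\frac{\delta}{1+\gamma\delta(H_N-H_n)}.$$
At date $n$, the *moving-average strategy* places
$$\lambda(\bar S_n-S_n)+\sigma\beta_n\bar S_n$$
in the bond. It thus moves into the stock as the price rises above its average.

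**Theorem 1.** *Let $f(\beta)=\lambda\psi\bigl((1+J\beta)/a\bigr)$. On every path and at every date $n\le N$, the moving-average strategy guarantees*
$$\bigl(\sigma(X_n-1)\bigr)^+-(g_n-g_0)\le f(\beta_0)+\lambda\sum_{i=1}^n\psi(e^{-r_i}).$$

*Proof.* Define the potential
$$F_n(X)=f(\beta_n)+\sigma\beta_n(X-1)+\lambda\psi(X).$$
The strategy uses $h_n=F'_{n-1}(X_{n-1})$.

We first show that the potential dominates the payoff. Let $x=(1+J\beta_n)/a$ and $y=1+J\beta_n/a$, both of which are positive. By (3),
$$F_n(X)=\sigma(X-1)+\lambda\psi(xX)=\lambda[\psi(x)-\psi(y)+\psi(yX)].$$
It suffices to check that $\psi(y)\le\psi(x)$.

If $a>1$, then $\beta_n\le1/2$ gives $0\le y-1\le1-x$, so $\psi(y)\le\psi(2-x)\le\psi(x)$. If $a<1$, then $\beta_n\le a/2$ gives
$$a^2xy\ge a-|J|\beta_n(1+a)\ge a^2.$$
Hence $1/x\le y\le1$ and $\psi(y)\le\psi(1/x)\le\psi(x)$.

Next consider the price move. By (1)–(3),
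$$F_{n-1}(Z_n)=F_{n-1}(X_{n-1})+g_n-g_{n-1}+\lambda\psi(e^{-r_n}).\tag{4}$$

It remains to show that averaging does not raise the potential. We have $\beta_n-\beta_{n-1}=\gamma\beta_n\beta_{n-1}/n$ and $\gamma\delta\le1$. Thus $b=\beta_{n-1}(1-\gamma\beta_n)$ lies in $[0,\beta_{n-1}]$. Write $X=X_n$. Convexity and (1) give $\psi(Z_n)-\psi(X)\ge(X-1)^2/(nX)$, so
$$F_{n-1}(Z_n)-F_n(X)\ge f(\beta_{n-1})-f(\beta_n)+\frac1n\Bigl[\sigma b(X-1)+\lambda\frac{(X-1)^2}X\Bigr].$$
Since $1/\lambda\le A$, we have $\lambda-b\ge\lambda(1-A\delta)>0$. The minimum of the bracket over $X>0$ is
$$-\bigl(\sqrt{\lambda+\sigma b}-\sqrt\lambda\bigr)^2\ge-\frac{\beta_{n-1}^2}{4\lambda(1-A\delta)}.$$
On the other hand, for $0\le\beta\le\delta$,
$$f'(\beta)=-|J|\frac{1-\beta}{1+J\beta}\le-|J|(1-A\delta)^2.\tag{5}$$
It follows that
$$f(\beta_{n-1})-f(\beta_n)\ge|J|(1-A\delta)^2\frac{\gamma\beta_{n-1}^2}{n}=\frac{\beta_{n-1}^2}{4n\lambda(1-A\delta)}.$$
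Therefore $F_n(X_n)\le F_{n-1}(Z_n)$. Summing (4) and using $F_0(1)=f(\beta_0)$ completes the proof. $\square$

## The Robust Pricing of American Average Strike Options

Throughout this section, $O(\cdot)$ terms are uniform for $q$ in any bounded subset of $(0,\infty)$.

### Robust Upper Bounds

Let $d\in(0,1)$ be the unique solution of $\psi(d)=\psi(e^q)$. Expanding $\psi$ at $1$ gives $1-d=q+O(q^2)$.

**Theorem 2.** *Take $a=e^q$ for the put and $a=d$ for the call. For every $N$ and every $\delta\in[0,1/(2A)]$, the seller's price is at most*
$$S_0|a-1|\left(1-\frac{4a\delta(1-A\delta)^5}{4a+\delta H_N}\right).$$
*In particular, it never exceeds $S_0|a-1|$, and as $N\to\infty$ it is at most*
$$S_0|a-1|\left(1-\frac{4a}{\ln N}+O\bigl((\ln N)^{-3/2}\bigr)\right).$$

*Proof.* The function $\psi(e^s)/s^2=\int_0^1(1-t)e^{st}dt$ increases in $s$. Under the cap we have $|r_i|\le q$, so
$$\sum_i\psi(e^{-r_i})\le\psi(e^q)=\psi(a).\tag{6}$$
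By Theorem 1, the capital $g_0=f(\beta_0)+\lambda\psi(a)$ suffices. Now
$$f(0)+\lambda\psi(a)=\lambda(a+1/a-2)=|J|,$$
so (5) yields $g_0\le|J|\bigl(1-(1-A\delta)^2\beta_0\bigr)$. Moreover,
$$\beta_0\ge\frac{4a\delta(1-A\delta)^3}{4a+\delta H_N}.$$
This proves the first bound. The other two follow by taking $\delta=0$ and $\delta=(\ln N)^{-1/2}$. $\square$

### Tightness of the Bounds

A *scenario* is a probability distribution on finitely many paths under which each $e^{-r_n}$ has conditional mean one. By (1) and (2), every $g_n$ is then a martingale, so $g_0=\mathbb E g_\tau$ for every exercise rule. Consequently, if a scenario obeys the cap, $S_0$ times the expected payoff in shares is at most the seller's price.

**Theorem 3.** *Take $\sigma=1$ for the put and $\sigma=-1$ for the call. As $N\to\infty$, the seller's price is at least*
$$S_0|e^{\sigma q}-1|\left(1-\frac{4e^{\sigma q}}{\ln N}-O\Bigl(\frac{\ln\ln N}{(\ln N)^2}\Bigr)\right).$$

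*Proof.* Let $N$ be large, and set
$$n_0=\lceil(\ln N)^2\rceil,\qquad \hat q=\sqrt{q^2-4(e^q-1)^2/n_0},\qquad \alpha=e^{\sigma\hat q},\qquad j=\alpha-1.$$
Let $\ell_n=4+H_N-H_n$, $L=\ell_{n_0}$ and $Q_n=(\ell_n/L)^2$. Define
$$o_n=\frac{Q_{n-1}}{Q_n}-1\le\frac{2\ell_n+1}{n\ell_n^2}\le\frac1n.$$

The price is constant through date $n_0$. In each later period, until a jump occurs, one of two things happens:

- With probability $o_n/(1+o_n)$ the price *jumps*, with $e^{-r_n}=\alpha$, and stays constant afterwards.
- Otherwise $e^{-r_n}=1-jo_n$.

This is a scenario, and $Q_n$ is the probability of no jump by date $n\ge n_0$. It obeys the cap, because $|\ln(1-jo_n)|\le2(e^q-1)/n$ and $\sum_{n>n_0}n^{-2}\le1/n_0$.

Before the jump, write $X_n=1-jy_n$. Then $y_{n_0}=0$, and (1) becomes
$$(1+1/n)y_n=y_{n-1}+o_nX_{n-1}.$$
Thus $y_n\ge0$, and $X_n\le1+y_n$ because $j>-1$. We claim that $y_n\le 2/(\ell_n-3)$. This bound increases in $n$, and the claim follows by induction from
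$$o_n\Bigl(1+\frac2{\ell_n-3}\Bigr)\le\frac{(2\ell_n+1)(\ell_n-1)}{n\ell_n^2(\ell_n-3)}\le\frac1n\cdot\frac2{\ell_n-3}.$$

Let the holder exercise at the jump. A jump in period $n$ gives
$$\sigma(X_n-1)=\frac n{n+1}|j|(1-\alpha y_{n-1}).$$
The expected payoff in shares is therefore at least
$$\frac{n_0}{n_0+1}|j|\Bigl[1-\frac{16}{L^2}-\alpha\sum_{n>n_0}(Q_{n-1}-Q_n)y_{n-1}\Bigr].$$
Since $Q_{n-1}-Q_n\le2\ell_{n-1}/(nL^2)$, the sum is at most
$$\frac4{L^2}\int_4^L\frac{t\,dt}{t-3}\le\frac4L+\frac{12\ln L}{L^2}.$$
The result follows from $L=\ln N+O(\ln\ln N)$ and $\hat q=q(1+O(1/n_0))$. $\square$

Combining Theorems 2 and 3 gives our main result for the seller.

**Corollary 4.** *As $N\to\infty$,*
$$\overline P_N=S_0(e^q-1)\left(1-\frac{4e^q}{\ln N}+O\bigl((\ln N)^{-3/2}\bigr)\right),$$
$$\overline C_N=S_0\,q\left(1-\frac4{\ln N}+O(q)+O\bigl((\ln N)^{-3/2}\bigr)\right).$$
*For fixed $q$, every limit point of $\overline C_N/S_0$ lies in $[1-e^{-q},\,1-d]$.*

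When $\delta=0$, the averaging step in Theorem 1 needs only that $X_n$ lie between $Z_n$ and $1$. This remains true if the running maximum replaces the running average. Hence $S_0(e^q-1)$ also covers the American lookback put, whose payoff $\max_{i\le n}S_i-S_n$ dominates that of the Asian put. The two seller's prices therefore have the same limit.

### Comparison with (Xue, Du, and Xu 2023)

The function $e^{q\sqrt{(\ln2)/2}}+e^{-q}-2$ is convex, vanishes at $q=0$, and is negative at $q=2/3$. By Corollary 4, $\overline C_N>U^{AS}$ for each $q\in(0,2/3]$ and all large $N$. So no choice of strategy extends their European bound to early exercise in this range.

To isolate the value of early exercise, we also estimate the optimal European prices $\overline C_N^E$ and $\underline C_N^E$. They are defined as above, with exercise only at date $N$.

**Proposition 5.** *For $0<q<1$,*
$$\frac N{N+1}\tanh\frac q2\le\frac{\overline C^E_N}{S_0}\le\frac{\psi(e^q)+\psi(1-q)}{2q}.$$
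*For every $q>0$, $\underline C^E_N\le S_0\tanh(q/2)/(N+1)$.*

*Proof.* Applying (3) with $y=1\pm q$ gives $q|x-1|\le\psi(x)+\psi(1-q)$. Hence
$$(1-X_N)^+\le\frac{1-X_N}2+\frac{\psi(X_N)+\psi(1-q)}{2q}.$$
The holdings $h_n=n/(N+1)$ replicate $X_N-1$ at no cost. By (3), (6) and $\psi(X_n)\le\psi(Z_n)$, the holdings $h_n=\psi'(X_{n-1})$ cover $\psi(X_N)$ from capital $\psi(e^q)$. This proves the upper bound on $\overline C_N^E$.

For the other two bounds, use the scenario with a single move $r=\pm q$, placed in the last period and in the first period, respectively. $\square$

It follows that $\overline C_N/\overline C_N^E\to2$ as $N\to\infty$ and $q\to0$.

## Extension to Lower Bounds

We now assume $\sum r_n^2\ge q^2$ and take the side of the holder. The relevant constant is defined through the kernel
$$k(t)=\frac1{e^{\sqrt t}-1}=\sum_{i\ge1}e^{-i\sqrt t}.$$
This kernel is completely monotone, and hence log-convex. It is also locally integrable, with $k(0+)=\infty$. For any completely monotone kernel with these last two properties, there is a locally integrable, completely monotone function $\rho$ such that
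$$\int_0^vk(v-s)\rho(s)\,ds=1\qquad\text{for all }v>0\tag{7}$$
(Gripenberg, Londen, and Staffans 1990, Chapter 5, Theorem 5.4). In particular, $\rho$ is positive, continuous and nonincreasing. Define
$$c(v)=\int_0^{v^+}\rho(s)\,ds.$$

To estimate $c$, let $\chi(t)=t^{-1/2}$. The convolution $\chi*\chi$ equals $\pi$, so $c=\pi^{-1}\chi*(\chi*\rho)$. On $(0,q^2]$ we have $k\le\chi\le k\,(e^q-1)/q$. Thus (7) gives
$$\frac2\pi\,q\le c(q^2)\le\frac2\pi(e^q-1).$$

### Robust Lower Bounds

For $\xi\ge0$, $x=\ln(1+\xi)$ and real $v$, define
$$W(\xi,v)=\int_0^{v^+}\bigl(1-\xi k(v-s)\bigr)^+\rho(s)\,ds,\qquad D(\xi,v)=\int_0^{(v-x^2)^+}k(v-s)\rho(s)\,ds.$$
The first integrand is positive exactly when $s<v-x^2$. By (7), $0\le D\le1$, and $W$ is nonincreasing and $1$-Lipschitz in $\xi$. Also $W(0,v)=c(v)$, and $W=0$ when $v\le0$.

**Lemma 6.** *For $\xi>0$, $\zeta\ge0$ and real $v$,*
$$W(\xi,v)-D(\xi,v)(\zeta-\xi)\le W\Bigl(\zeta,\;v-\ln^2\frac{1+\zeta}{1+\xi}\Bigr).$$

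*Proof.* We first show that, for $t,u>0$,
$$\int_0^u|k'(t+u-s)|\rho(s)\,ds\le k(t)\rho(u).\tag{8}$$
This is a version of a monotonicity property of renewal processes with decreasing failure rate (Brown 1980). It says that
$$G(u)=\int_0^uk(t+u-s)\rho(s)\,ds$$
has a nonnegative derivative.

By (7), $p_u(s)=k(s)\rho(u-s)\mathbf 1_{\{0<s<u\}}$ is a probability density. We have $G(u)=\int\phi\,p_u$, where $\phi(s)=k(t+s)/k(s)$ is nondecreasing by log-convexity. For $u'>u$, the difference $p_{u'}-p_u$ is nonpositive below $u$ and nonnegative above $u$. Hence
$$G(u')-G(u)=\int(\phi(s)-\phi(u))(p_{u'}(s)-p_u(s))\,ds\ge0,$$
which proves (8).

Now let $z=\ln(1+\zeta)$ and $v'=v-(x-z)^2$. Hold $z$ and $v'$ fixed, and regard $\xi$, $v$ and
$$u=v-x^2=v'+z^2-2xz$$
as functions of $x>0$. The left side of the lemma equals
$$T(x)=\int_0^{u^+}\bigl(1-\zeta k(v-s)\bigr)\rho(s)\,ds.$$
If $\zeta=0$, this is $c(v')=W(0,v')$.

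If $\zeta>0$, then $T$ is continuous, vanishes where $u\le0$, and satisfies $T(z)=W(\zeta,v')$. Where $u>0$, apply (8) with $t=x^2$. Since $k(x^2)=1/\xi$, it gives $\int_0^u|k'(v-s)|\rho(s)ds=\vartheta\rho(u)/\xi$ for some $\vartheta\in[0,1]$. Therefore
$$T'(x)=\frac{2\rho(u)}\xi\bigl[z(\zeta-\xi)+\vartheta\zeta(x-z)\bigr]=\frac{2\rho(u)}\xi\bigl[(x\zeta-z\xi)+(1-\vartheta)\zeta(z-x)\bigr].$$
Because $(e^x-1)/x$ increases, both terms in the last bracket are nonnegative for $x<z$ and nonpositive for $x>z$. So $T(x)\le T(z)$. $\square$

**Theorem 7.** *Write $c=c(q^2)$. For every $N$ and every $B>2+2c$,*
$$\underline C_N\ge\frac{S_0\,c}{B+H_N}\Bigl(1-\frac{2+2c}B\Bigr).$$

*Proof.* Set
$$\kappa=1-\frac{2c}B,\qquad \ell_n=B+H_N-H_n,\qquad v_n=q^2-\sum_{i\le n}r_i^2,$$
and let $U(X,v)=\kappa W(X/\kappa-1,v)$ for $X\ge\kappa$. The buyer shorts the portfolio given by
$$g_0=\frac{U(1,q^2)}{\ell_0},\qquad h_n=-\frac{D(X_{n-1}/\kappa-1,\,v_{n-1})}{\ell_{n-1}},$$
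and exercises as soon as $g_n\le(1-X_n)^+$. Since $U(1,q^2)\ge\kappa c-(1-\kappa)$, the amount $S_0g_0$ is at least the stated bound. We must show that exercise occurs by date $N$.

We claim that, at every date before exercise,
$$X_n>\kappa\qquad\text{and}\qquad\ell_ng_n\le U(X_n,v_n).\tag{9}$$
This holds at date $0$. Suppose that it holds at date $n-1$.

If $Z_n\le\kappa$, then Lemma 6 with $\zeta=0$, together with $D\le1$, gives $\ell_{n-1}g_n\le c+\kappa-Z_n$. Hence
$$g_n\le\frac cB+\frac{\kappa-Z_n}2=\frac{1-Z_n}2\le1-X_n,$$
and the buyer exercises.

If $Z_n>\kappa$, then $X_n>\kappa$. Lemma 6, the monotonicity and Lipschitz property of $W$, and (1) give
$$\ell_{n-1}g_n\le U(Z_n,v_n)\le U(X_n,v_n)+\frac{(1-X_n)^+}n.$$
Unless the buyer exercises, the last term is below $g_n/n$. Since $\ell_n=\ell_{n-1}-1/n$, this proves (9).

Finally, $v_N\le0$. If the buyer never exercised, (9) would give $g_N\le0$, which itself triggers exercise. $\square$

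### Tightness of the Bounds

**Theorem 8.** *For every $q>0$,*
$$\lim_{N\to\infty}\underline C_N\ln N=S_0\,c(q^2).$$

*Proof.* Theorem 7 with $B=\sqrt{\ln N}$ gives the lower limit. For the upper limit, note that any scenario obeying the floor gives
$$\underline C_N\le S_0\sup_\tau\mathbb E(1-X_\tau)^+.$$
We construct a scenario in which the price rises slowly and accumulates its variation while the call is out of the money.

*Parameters.* Fix $\tilde q>q$ and $\omega>1$, and let $v_*=\tilde q^2-q^2$. For a positive integer $m$, set $\Delta=\tilde q/m$ and $\mu=e^{\Delta+\Delta^2}-1$. Let $I\in\{1,\dots,m\}$ have the law
$$\Pr(I\ge i)=\frac{e^\Delta-1}{e^{i\Delta}-1}.$$
For $0<v\le\tilde q^2$,
$$c(v)-\mathbb E\,c(v-I^2\Delta^2)=\int_0^v\Pr(I^2\Delta^2>t)\rho(v-t)\,dt\ge(e^\Delta-1)\int_0^v\frac{\rho(v-t)\,dt}{e^{\sqrt t+\Delta}-1}.$$
The last integral is continuous in $v$ and, by (7), increases to $1$ as $m\to\infty$. By Dini's theorem the convergence is uniform on $[v_*,\tilde q^2]$. Since $\mu/(e^\Delta-1)\to1$, we can fix $m$ so that $w(v)=\omega c(v)$ satisfies
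$$w(v)\ge\mu+\mathbb E\,w(v-I^2\Delta^2)\qquad\text{for }v_*\le v\le\tilde q^2.\tag{10}$$
Then fix $n_0$ with $e^{\Delta^2}n_0/(n_0+m+1)>1$. Let $N$ be large and $H=H_{N-1}-H_{n_0}$.

*The scenario.* The price is constant through date $n_0$. We keep two counters, initially $v=\tilde q^2$ and $\ell=H-H^{3/4}$, and play rounds while $v>v_*$. For a round beginning in period $n$, set
$$\ell'=\max\bigl(\ell-1/n,\sqrt H\bigr),\qquad\epsilon=\frac{w(v)}{n\ell'},\qquad p=\frac\epsilon{\epsilon+\mu}.$$

- With probability $1-p$ the round is a *push*. It consists of the single move $e^{-r_n}=1-\epsilon$, and $\ell$ is replaced by $\ell'$.
- With probability $p$ the round is a *slide*. It opens with $e^{-r_n}=1+\mu$, which leads to level $1$. From level $i<m$, the next log return is either $-\Delta$, leading to level $i+1$, or $i\Delta$, ending the round. From level $m$ it is $\pm m\Delta$, ending the round. The square of the final log return is subtracted from $v$.

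Within a slide, the probabilities are those that give $e^{-r}$ mean one. Level $i+1$ is then reached from level $i$ with probability $(e^{i\Delta}-1)/(e^{(i+1)\Delta}-1)$. Thus the last level has the law of $I$.

Once $v\le v_*$, the price stays constant. If this has not happened by date $N-1$, call the path *unfinished*, abandon the rounds, and use a mean-one move with $r_N=\pm q$. Every path obeys the floor.

*The payoff.* Let $V=w(v)/\ell$, which never exceeds $w(\tilde q^2)/\sqrt H=o(1)$. We show by induction that $1-X\le V$ between rounds.

A push replaces $V$ by $V'=w(v)/\ell'\ge V$. It gives $1-Z_n\le V+\epsilon\le(1+1/n)V'$, so $1-X_n\le V'$ by (1).

A slide lasts at most $m+1$ periods. After each of them, the price is at most $e^{-\Delta^2}$ times its value before the round. The average is at least $n_0/(n_0+m+1)$ times its value before the round. For large $N$, the choice of $n_0$ therefore gives $X\ge1$ throughout the slide. After the last slide, $X\ge1$ persists.

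Hence the payoff is at most $V$ at the end of a push, at most $1$ at date $N$ on an unfinished path, and zero otherwise.

*The holder's expectation.* Let the rounds run without the cutoff at date $N-1$. By (10) and $p\mu=(1-p)\epsilon$, the conditional mean of $V$ after a round is at most
$$(1-p)\frac{w(v)}{\ell'}+p\frac{w(v)-\mu}\ell=V\Bigl[(1-p)\frac{\ell-1/n}{\ell'}+p\Bigr]\le V.$$
So $V$, indexed by rounds, is a nonnegative supermartingale. Optional stopping gives, for every exercise rule,
$$\mathbb E(1-X_\tau)^+\le\frac{\omega c(\tilde q^2)}{H-H^{3/4}}+\Pr(\text{unfinished}).\tag{11}$$

*Unfinished paths.* There are at most $m^2$ slides, occupying at most $M=m^2(m+1)$ periods. The sum of $1/n$ over pushes with $\ell'>\sqrt H$ is at most $H-H^{3/4}$. On an unfinished path, the sum of $1/n$ over pushes with $\ell'=\sqrt H$ is therefore at least $H^{3/4}-M$. Each of these has $p\ge1/(2n\sqrt H)$, since $w(v)\ge\mu$ by (10).

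The process $2^{-\#\text{slides}}\exp(\frac12\sum p)$, taken over the rounds begun so far, is a supermartingale because $(1-p/2)e^{p/2}\le1$. Markov's inequality yields
$$\Pr(\text{unfinished})\le2^{m^2}\exp\Bigl(-\frac{H^{3/4}-M}{4\sqrt H}\Bigr)=o(1/H).$$

Since $H\sim\ln N$, (11) gives $\limsup\underline C_N\ln N\le S_0\,\omega c(\tilde q^2)$. Letting $\omega\downarrow1$ and $\tilde q\downarrow q$ completes the proof. $\square$

## Numerical Illustration

Table 1 evaluates the limits in Corollary 4 at three values of $q$. The American limits are well above the European bound. Convergence is only logarithmic, however, so the entries should not be read as prices for a few hundred fixings.

| $q$ | European bound $U^{AS}$ | American call, $N\to\infty$ | American put, $N\to\infty$ |
|---|---|---|---|
| 0.15 | 0.092 | [0.139, 0.146] | 0.162 |
| 0.30 | 0.193 | [0.259, 0.283] | 0.350 |
| 0.45 | 0.303 | [0.362, 0.411] | 0.568 |

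Table 1: The European bound and the limiting American seller's prices for $S_0=1$, rounded to three decimals.

## Conclusions

Under a cap on quadratic variation, early exercise raises the robust price of an average strike put to that of a lookback as $N\to\infty$, and we have found the exact leading term of the gap. Under a floor, it raises the buyer's price of the call from $O(1/N)$ to $(1+o(1))S_0c(q^2)/\ln N$. Both results hold for every fixed $q$.

Two cases remain open. At fixed $q$, we have only enclosed the limiting seller's price of the call between $S_0(1-e^{-q})$ and $S_0(1-d)$. We have also not determined the buyer's price of the put.
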